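# Hybrid Restrictions in Integer Quadratic Programming: How May Large-Domain Variables Interact?

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance of Integer Quadratic Programming obeys a hybrid restriction if every variable has a small domain or small coefficients. We ask which components the large-domain variables may form when the hybrid bound and the width of the mixed primal graph are constant. We answer this for every class of components closed under connected subgraphs and every hybrid bound of at least three. Finite classes give polynomial time on bounded treewidth. Classes of unbounded vertex integrity give NP-hardness on trees. For all other classes, such as stars, the problem is polynomial on bounded treedepth and NP-hard on treewidth five. On pathwidth $\omega$ it is then solvable in time $2^{(\log n)^{O(\omega)}}$, and for large $\omega$ the exponent must grow linearly with $\omega$ unless the Exponential Time Hypothesis fails. For linear objectives we prove a dichotomy without this intermediate case.

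## Introduction

Integer Quadratic Programming (IQP) asks for the maximum of a quadratic function over the integer points of a polyhedron. With a fixed number of variables it is now known to be polynomial (Ari and Hildebrand 2026), although W[1]-hard (Herrmann 2026). With many variables, algorithms rely on restricting both the numbers in an instance and the interactions between its variables.

Eiben, Ganian, Knop and Ordyniak (2019) introduced a flexible restriction on the numbers. An instance has *hybrid bound* $k$ if each variable has its domain or its coefficients bounded by $k$. They record interactions in the *mixed primal graph*, which joins variables that share a constraint or a term of the objective. We call a component of the subgraph induced by the large-domain variables a *large component*. Their fixed-parameter algorithm uses the treewidth of a second graph, in which every large component is completed to a clique together with all its neighbours.

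Bounding that treewidth forbids even one large-domain variable with many neighbours, such as a price on which many binary decisions depend. Something has to be forbidden, since Integer Linear Programming (ILP) with unit coefficients is NP-hard on treewidth two (Ganian and Ordyniak 2018). This suggests the following question.

*If the hybrid bound and the width of the mixed primal graph are constant, which large components can be allowed?*

**Our Results.** We answer the question for every class of connected graphs closed under connected subgraphs (Theorem 15 and Table 1). There are three settings.

**Setting 1: Bounded Size.** Large components of bounded size can be handled in polynomial time on bounded treewidth, however many neighbours they have.

**Setting 2: Bounded Vertex Integrity.** Suppose the components can be arbitrarily large, but deleting a few vertices splits them into small pieces. Stars are the simplest example. Now the three standard width measures give three different complexities: polynomial for treedepth, quasi-polynomial for pathwidth, and NP-hard for treewidth. The quasi-polynomial bound is necessary under the Exponential Time Hypothesis (ETH).

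**Setting 3: Unbounded Vertex Integrity.** Here IQP is NP-hard on trees, because the class contains all paths or all trees of a shape $T_{\ell,m}$ defined below.

| Large components | Treedepth | Pathwidth $\omega$ | Treewidth |
|---|---|---|---|
| Bounded size | P | P | P |
| Unbounded size, bounded vertex integrity | P | $2^{(\log n)^{\Theta(\omega)}}$ (ETH) | NP-hard |
| Unbounded vertex integrity | P or NP-hard* | NP-hard | NP-hard |

Table 1: IQP with constant hybrid bound $k\ge3$ and input length $n$. Upper bounds hold for every constant width, and lower bounds for all sufficiently large constant widths. *NP-hard if the class contains all $T_{\ell,m}$ for some $\ell$, and in P otherwise.

For ILP on bounded treewidth, the only obstruction is long paths (Theorem 17). These results also settle the two questions left open by Eiben et al. IQP is NP-hard with treedepth three and maximum coefficient one. ILP parameterized by treedepth and the hybrid bound is in XP and W[1]-hard.

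The closest recent algorithm is that of Del Pia (2026) for two-stage quadratic programs with continuous blocks. Like him, we describe small blocks by affine maps and use arrangements in the space of monomials. Our blocks are integral, and we allow arbitrarily many two-stage systems coupled through small-domain variables. Del Pia and Khajavirad (2026) study treewidth for continuous box-constrained programs. Our pathwidth algorithm builds on the use of parametric shortest paths for convex maximization by Nikolova et al. (2006). Pathwidth and treewidth were separated in a different sense, FPT against W[1]-hard, by Belmonte et al. (2020).

## Preliminaries

### Integer Quadratic Programming

An instance $\mathbf I$ consists of linear inequalities and a quadratic objective $\eta$ to be maximized. All coefficients and variables are integral, and $|\mathbf I|$ is the binary encoding length. Constraints on a single variable are *box constraints*. Let $\mathrm{dom}(x)$ be the largest absolute value that they permit for $x$. Let $\mathrm{coef}(x)$ be the largest absolute coefficient of a term containing $x$ in a constraint or in $\eta$. Then
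$$\mathrm{hyb}(\mathbf I)=\max_x\min(\mathrm{dom}(x),\mathrm{coef}(x)).$$
The set $L$ of *large-domain* variables consists of those with $\mathrm{dom}(x)>\mathrm{hyb}(\mathbf I)$, and $S$ is its complement. Our algorithms work even if the linear terms of $\eta$ are left out of $\mathrm{coef}$.

We classify the problem of deciding whether some solution reaches a given threshold. If one does, then one of polynomial encoding length does (Del Pia, Dey, and Molinaro 2017). Our algorithms therefore fix $L$, add box constraints of polynomial length for its variables, and optimize over the resulting finite domains. We use two further results.

**Proposition 1** (Lokshtanov 2015, Lemma 7). *For integer matrices $Q$ and $A$ one can compute a finite set of rational affine maps with the following property. For all integer vectors $b,c$ such that $\max\{y^\top Qy+c^\top y: Ay\le b,\ y\text{ integral}\}$ is attained, one of the maps sends $(b,c)$ to an optimal solution.*

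Lokshtanov states this for $c=0$. For general $c$, add variables $w$ that are fixed to $c$ by constraints, and use the terms $w^\top y$.

**Proposition 2** (Ari and Hildebrand 2026, Theorem 1.1). *In fixed dimension, one can in polynomial time optimize a rational quadratic polynomial over the integer points of a rational polytope, or report that there are none.*

### Structural Parameters

The treewidth, pathwidth and treedepth of an instance are those of its mixed primal graph. We refer to Cygan et al. (2015) for the definitions. Optimal decompositions of constant width can be found in polynomial time. Treedepth at most $\omega$ gives a rooted tree-decomposition whose width and height are at most $\omega$, and it excludes paths on $2^\omega$ vertices. Subdividing edges preserves treewidth. It raises pathwidth by at most two, and by at most one if each edge is subdivided at most once.

The *vertex integrity* of a graph is the least $\iota$ such that deleting at most $\iota$ vertices leaves components of at most $\iota$ vertices. This is within a factor of two of the usual definition. For $\ell,m\geq1$, the tree $T_{\ell,m}$ consists of $m$ paths with $\ell$ edges that share only their first vertex, the root, and $m$ new leaves attached to the last vertex of each path. It has pathwidth at most 2 and treedepth at most $\ell+2$.

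Under ETH, SUBSET SUM with $N$ numbers of $O(N)$ bits cannot be solved in time $2^{o(N)}$. This follows from the Sparsification Lemma (Impagliazzo, Paturi, and Zane 2001) and the textbook reduction. Logarithms are binary.

## IQP Lower Bounds

We begin with the two obstructions behind Setting 3. The first needs no objective. Briański et al. (2025) proved a related result in which the constraints, rather than the variables, form a path.

**Theorem 3.** *ILP-feasibility is NP-hard when the primal graph is a path and all coefficients and right-hand sides have absolute value at most 3.*

*Proof.* Take a SUBSET SUM instance with positive numbers $a_1,\dots,a_N$ and target $a_0$. Choose the least $\mu$ with $3^\mu>\sum_{i=0}^Na_i$, and put $\lambda=2\mu$. Since 2 is invertible modulo $3^\mu$, we can find $u_1,\dots,u_{N+1}\in[0,3^\mu)$ such that, modulo $3^\mu$,
$$(2^\lambda-1-2u_i)\,2^{\lambda(N+1-i)}\equiv a_i\quad(i\le N),\qquad \sum_{i=1}^{N+1}u_i2^{\lambda(N+1-i)}\equiv-a_0 .$$
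Concatenate the $\lambda$-bit strings of $u_1,\dots,u_{N+1}$, and complement those with index in a set $J\subseteq[N]$. The resulting number is congruent to $\sum_{i\in J}a_i-a_0$. So the instance is positive exactly when one of these numbers is divisible by $3^\mu$.

Start with a variable fixed to 0. The following operations extend a path with last variable $x$ to one with last variable $x'$.

- *Append a bit:* require $0\le x'-2x\le1$, or $x'-2x=e$ for a prescribed bit $e$.
- *Divide:* require $x=3x'$.
- *Test for $e\in\{0,1\}$:* add variables $u,v,u',x'$ with
$$0\le3x-2u\le1,\quad u-2v=e,\quad u'-2v=e,\quad 0\le 3x'-2u'\le1 .$$

In a test, $u=u'=\lfloor3x/2\rfloor$. The map $x\mapsto\lfloor3x/2\rfloor$ is injective, so $x'=x$. Moreover, $u$ is even exactly when $x\bmod4\in\{0,3\}$. Thus the test is feasible exactly when the last two bits of $x$ have exclusive-or $e$.

For each $i\le N$, append $\lambda$ free bits. After each but the first, test that it has the same exclusive-or with its predecessor as in $u_i$. This permits precisely $u_i$ and its complement. Finally, append the bits of $u_{N+1}$ and divide $\mu$ times. ∎

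**Theorem 4.** *For every fixed $\ell\ge1$, IQP is NP-hard on instances with coefficients in $\{-1,0,1\}$ and right-hand sides 0 whose mixed primal graph is a connected subgraph of some $T_{\ell,m}$.*

*Proof.* We reduce from 3-SAT, using the encoding of Stockmeyer and Meyer (1973). An integer $x$ makes the $i$-th variable true if the $i$-th prime divides $x$. Every assignment arises in this way. Whether a clause is false depends only on $x$ modulo the product $p\geq 2$ of its primes. We can therefore list polynomially many pairs $(p,a)$, with $p$ polynomially bounded and $0\le a<2p$, such that the formula is satisfiable exactly when some $x$ has $x\not\equiv a\pmod{2p}$ for all pairs.

Fix a pair and let $g(t)=\max_{y\in\mathbb Z}(ty-py^2)$. The value $y$ is optimal for $(2y-1)p\le t\le(2y+1)p$. Hence the second difference $g(t+1)-2g(t)+g(t-1)$ is 1 if $t\equiv p\pmod{2p}$, and 0 at all other integers.

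It follows that $\sum_{r=-1}^{2p-2}g(t+r)$ has second difference 1 everywhere. Twice this sum is therefore $t^2+\beta t+\gamma$ for polynomially bounded integers $\beta,\gamma$. Put $\lambda_{\pm1}=0$, $\lambda_0=3$, and $\lambda_r=1$ otherwise. Then
$$2\sum_{r=-1}^{2p-2}\lambda_r\,g(t+r)-(t^2+\beta t+\gamma)=\begin{cases}-2&\text{if }t\equiv p\pmod{2p},\\0&\text{otherwise.}\end{cases}$$
Substitute $t=x+p-a$ and sum over all pairs. This gives a function
$$\sum_j\max_{y_j\in\mathbb Z}\,(xy_j+s_jy_j-p_jy_j^2)-c_2x^2-c_1x-c_0$$
with polynomially many terms and polynomially bounded coefficients. Its maximum is 0 if the formula is satisfiable, and negative otherwise.

Place $x$ at the root, and give each $y_j$ a path of length $\ell$ that ends in $y_j$. Equations along the path make its inner vertices equal to $x$, and its last edge carries the product $xy_j$. Attach $p_j+|s_j|$ leaves to $y_j$, each constrained to equal $y_j$. Each leaf $z$ carries one term $-z^2$ or $\pm z$, so that together they contribute $s_jy_j-p_jy_j^2$. One further branch, all of whose variables equal $x$, contributes $-c_2x^2-c_1x$ in the same way. The threshold is $c_0$. ∎

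For $\ell=1$ the treedepth is three, which answers both questions of Eiben et al. for IQP.

## Bounded Vertex Integrity

This section contains our three algorithms for IQP.

**Theorem 5.** *Fix $k,\iota,\omega$. Consider instances with hybrid bound at most $k$ whose large components have vertex integrity at most $\iota$. IQP can be solved*

1. *in polynomial time, if the treewidth is at most $\omega$ and every large component has at most $\iota$ vertices;*
2. *in polynomial time, if the treedepth is at most $\omega$;*
3. *in time $2^{O(\log^{\omega+3}|\mathbf I|)}$, if the pathwidth is at most $\omega$.*

Constants in this section may depend on $k,\iota,\omega$. For each large component $K$, find by enumeration a set $X_K$ of at most $\iota$ vertices such that the components of $K-X_K$ have at most $\iota$ vertices. We call these components *blocks*, and write $x_K$ for the vector of variables in $X_K$. In case 1 we take $X_K=\emptyset$.

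The variables of a constraint or term form a clique. They therefore number at most $\omega+1$ and meet at most one large component and at most one block.

**Lemma 6.** *There is a constant $\Delta$ such that one can compute in polynomial time, for each block $B$ of each $K$, a list of affine maps $\mathbb Q^{X_K}\to\mathbb Q^B$ with coefficients in $\frac1\Delta\mathbb Z$ and the following property. If $\mathbf I$ is feasible, then in some optimal solution every block takes the image of $x_K$ under a map from its list.*

*Proof.* Take an optimal solution and fix all variables outside $B$. What remains is a problem as in Proposition 1. Among constraints with the same coefficients on $B$, keep only a tightest one. Then $(Q,A)$ is one of constantly many pairs.

Every entry of $b$ and $c$ has the form $\gamma+a^\top x_K$, where $a\in\{-k,\dots,k\}^{X_K}$. Here $\gamma$ comes from a list of polynomially many integers that does not depend on the solution. For $b$ this holds because a constraint contains at most $\omega+1$ variables of $S$. For $c$ it holds because $S$ contributes an integer of absolute value at most $k^2|S|$.

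Compose the maps of Proposition 1 with all these possibilities, and let $\Delta$ be a common denominator for the maps of Proposition 1. One resulting map gives optimal values for $B$. Substituting them changes nothing outside $B$, so we can treat the blocks in turn. ∎

The vectors $x_K$ cannot be listed in the same way, since they may depend on sums over many blocks. We eliminate them instead.

Take a constraint meeting $K$. Substitute values for its variables in $S$, and a listed map for its block if it has one. Over all choices, this gives polynomially many inequalities in $x_K$. A *cell* of $K$ is a class of integer points in the box of $X_K$ that satisfy the same ones among these inequalities and have the same residues modulo $\Delta$.

The dimension is fixed, so there are polynomially many cells. We enumerate them by adding one inequality at a time and testing emptiness with Proposition 2. For a cell $C$ and a polynomial $f$ of degree at most two, let
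$$\varphi_K(C,f)=\max_{x_K\in C}f(x_K).$$
This is computable in polynomial time by Proposition 2, after substituting for the residues. As a maximum of linear functions, it is **convex in the coefficients of $f$**.

Now introduce *choice variables*, each with polynomially many values. There is one for each variable in $S$, choosing its value, and one for each block, choosing its map. There is also a variable $c_K$ for each $K$, choosing its cell.

Take the decomposition of $\mathbf I$ appropriate to the case at hand. In each bag, replace every large-domain variable by the choice variables of its component and of its block, if it lies in one. Components and blocks are connected, so this gives a decomposition $(T,\chi)$ on the same tree. Its bags have constant size, and each contains at most $\omega+1$ variables $c_K$.

Assign every constraint and term to a node whose original bag contains its variables. Assign every block to a node whose original bag meets it. An assignment $\sigma$ of $\chi(t)$ determines whether the constraints assigned to $t$ hold and whether the blocks assigned to $t$ take integer values. If both are true, we call it *admissible*. The terms assigned to $t$ then sum to a number $w_t(\sigma)$ plus polynomials $f_{t,K}(\sigma)$ in $x_K$, one for each $c_K\in\chi(t)$.

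By Lemma 6, the optimum of $\mathbf I$ is the maximum of
$$\sum_tw_t(\sigma)+\sum_K\varphi_K\Big(\sigma(c_K),\sum_{t:\,c_K\in\chi(t)}f_{t,K}(\sigma)\Big)\tag{1}$$
over the assignments $\sigma$ that are admissible at every node.

Let $U$ be a connected set of nodes. A choice variable occurring in $U$ is *inner* if it occurs nowhere else, and a *boundary* variable otherwise. Fix an assignment $\tau$ of the boundary variables. Each extension of $\tau$ that is admissible on $U$ has a *record* $(w,f)$:

- $w$ is the sum of $w_t$ over $t\in U$ and of the terms $\varphi_K$ with $c_K$ inner;
- $f$ lists the coefficients of $\sum_{t\in U}f_{t,K}$ for all boundary variables $c_K$.

We only use rooted subtrees, subpaths of a path, and single nodes. So $f$ has dimension at most a constant $d$. A record is *essential* if, for some real vector $\theta$, it is the unique record maximizing $w+\theta^\top f$. The essential records correspond to the linear pieces of the function $\theta\mapsto\max(w+\theta^\top f)$. They can be selected from a list by linear programming.

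**Lemma 7.** *Let $U_1,\dots,U_r$ be disjoint connected subsets of $U$. Every essential record of $U$ arises from an assignment whose records on all $U_i$ are essential.*

*Proof.* Every record is a convex combination of essential ones, up to decreasing $w$. Hence $w+\psi(f)$ has an essential maximizer for every convex $\psi$. Fix $\theta$ and all variables except the inner ones of $U_i$. Then the quantity $w+\theta^\top f$ for $U$ has the form $w_i+\psi(f_i)$, where $(w_i,f_i)$ is the record on $U_i$ and $\psi$ is convex. So we can make the records on the $U_i$ essential one at a time without decreasing it. If $\theta$ has a unique maximizing record, that record is preserved. ∎

To count essential records on paths, we need a bound for parametric longest paths. The halving argument goes back to Gusfield (1980). For several parameters, see Gajjar and Radhakrishnan (2019) and Chillara, Gajjar, and Raja (2026). Recall that $N$ hyperplanes cut $\mathbb R^d$ into at most $(N+1)^d$ open regions.

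**Lemma 8.** *Consider a digraph with $r\geq2$ layers of at most $q$ vertices. Suppose arcs lead from each layer to the next and have weights affine in $\theta\in\mathbb R^d$. The maximum weight of a path between two given vertices has $(rq)^{O(d\log r)}$ linear pieces.*

*Proof.* Halve the sequence of layers recursively, letting the halves share their middle layer. Go up through the $\lceil\log r\rceil$ levels while maintaining open polyhedra with dense union. On each polyhedron, the optimal weight between any two end vertices of a range of the current level is to be affine or $-\infty$. Each of the at most $rq^2$ optima of the next level is then a maximum of at most $q$ affine functions. Cutting each polyhedron by at most $rq^4$ hyperplanes restores the invariant. ∎

**Lemma 9.** *If $T$ is a path, then every subpath $U$ has $2^{O(\log^{\omega+3}|\mathbf I|)}$ essential records for each boundary assignment $\tau$.*

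*Proof.* Let $h(U)\le\omega+1$ be the largest number of variables $c_K$ in one bag that are inner for $U$. Let $p_{-1}$ be a polynomial bound on the number of assignments of a bag. Let $p_h\geq p_{h-1}$ be the least number that bounds the number of essential records whenever $h(U)\le h$.

Cut such a $U$ into segments from left to right. The first segment is the first node. Suppose the previous segment ends at $t$. Among the $c_K\in\chi(t)$ that are inner for $U$, take one that extends furthest to the right. If it extends beyond $t$, the next segment runs to its last node. Otherwise the next segment is a single node. Two facts follow.

- Every $c_K$ that is inner for $U$ meets at most two segments. Indeed, if it crosses the end of one segment, it ends within the next.
- Every segment $U_j$ is a single node or has $h(U_j)\le h-1$. Indeed, a longer segment is covered by a variable that is inner for $U$ but not for $U_j$.

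Build a digraph with one layer for each segment. A vertex is a boundary assignment of the segment that agrees with $\tau$, together with an essential record for it. A layer has at most $|\mathbf I|^{O(1)}p_{h-1}$ vertices. Join vertices of consecutive layers if they agree on shared variables, and add a source and a sink. Each variable occurs in consecutive segments, so every source–sink path describes a consistent assignment.

The quantity $w+\theta^\top f$ for $U$ is a sum of contributions from single segments, each affine in $\theta$, and of the terms $\varphi_K$ whose $c_K$ is inner for $U$ and meets two segments. Each such term depends only on two consecutive vertices of the path. By Lemma 7, $\max(w+\theta^\top f)$ is therefore a longest-path function as in Lemma 8. Hence
$$\log p_h=O(\log|\mathbf I|)\cdot(\log|\mathbf I|+\log p_{h-1}),$$
which gives $\log p_h=O(\log^{h+2}|\mathbf I|)$. ∎

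*Proof of Theorem 5.* In case 1, every $f_{t,K}$ is a constant. Then (1) is a sum of functions of single bags, and standard dynamic programming maximizes it in polynomial time.

In case 2, we compute the essential records of the rooted subtrees bottom-up. Suppose each of the $r$ children of $t$ has at most $p$ essential records per boundary assignment. For each admissible assignment of $\chi(t)$, add up the children's records one child at a time, padding with zeros where necessary. After each addition, discard the sums that are not essential. This is harmless by the convexity argument of Lemma 7.

At most $(rp^2+1)^d$ sums survive, because the maximizing record of every child is constant on each region of an arrangement of at most $rp^2$ hyperplanes. Now add the contribution of $t$, evaluate $\varphi_K$ for the variables that become inner, and keep the essential records. The height of $T$ is constant, so all lists have polynomial length.

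In case 3, we compute the essential records of the prefixes of the path from left to right. Lemma 7 shows that it suffices to extend essential records, and Lemma 9 bounds their number.

In cases 2 and 3, the best record of $T$ is the maximum of (1). All records have polynomial encoding length, and backtracking recovers a solution. ∎

## Stars

We now show that cases 1 and 3 of Theorem 5 cannot be substantially improved, even for stars.

**Theorem 10.** *Consider instances with hybrid bound at most 2 whose large components are stars.*

1. *IQP is NP-hard on treewidth at most 5.*
2. *For every fixed integer $c\ge1$, IQP cannot be solved in time $2^{o(\log^{c+1}|\mathbf I|)}$ on pathwidth at most $6c+7$, unless ETH fails.*

A star can add the square of a linear form to the objective, because $\max_x(2xA-x^2)=A^2$. We use such squares to replace one variable with many bits by several variables with fewer bits.

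Call an integer polynomial of degree at most two *even* if its mixed terms have even coefficients. A *square program* has variables $z\in\{0,\dots,2^{b(z)}-1\}$, where $b(z)\geq0$ is the number of *bits* of $z$. It maximizes $q+\sum_jA_j^2$, where $q$ is even and the $A_j$ are integer linear forms, called *squares*. Its graph has a vertex for each variable and each square. A variable is adjacent to the squares containing it and to the variables with which it shares a term of $q$.

Suppose $\Phi=A^2+H$, with $H$ even, is never positive. We *impose* $\Phi=0$ by adding $(WA)^2+W^2H$ to the objective. Here $W^2$ exceeds twice the largest absolute value of the objective without such penalties. If the imposed conditions can be met simultaneously, the effect on the optimum is that of adding them as constraints.

A square program is *normal* if $q$ has no mixed terms and every variable occurs in at most two squares. Any square program can be normalized in two steps. First, write each mixed term as $2azz'=(az+z')^2-a^2z^2-z'^2$. Second, replace each variable that occurs in $t\ge3$ squares by copies $z_1,\dots,z_t$, one for each square. Move its terms in $q$ to $z_1$, and impose
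$$\Big(\sum_iz_i\Big)^2-t\sum_iz_i^2=-\sum_{i<j}(z_i-z_j)^2=0 .$$
This preserves the optimum, and it changes the graph only by subdividing each edge at most three times.

The main gadget has variables $p_g\in\{0,\dots,\rho-1\}$ for $g\in\{0,1\}^m$, where $\rho\ge2$. We order them along the reflected Gray code. This is the path through the cube that traverses the half $g_m=0$ by the code for $m-1$, and then the half $g_m=1$ in reverse.

An even polynomial is *local* if its mixed terms involve only consecutive variables. We call $p$ *affine with slopes* $D\in\mathbb Z^m$ if $p_g=p_0+\sum_jg_jD_j$ for all $g$. For each $j$, fix an edge of the path in direction $j$. Let $\delta_j(p)$ be the value at its end with $g_j=1$ minus the value at its other end.

Every even polynomial in $D$ has a *local version*, meaning a local polynomial that agrees with it on affine $p$. To obtain it, substitute
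$$D_j\mapsto\delta_j,\qquad D_j^2\mapsto\delta_j^2,\qquad 2D_iD_j\mapsto p_{e_i+e_j}^2-p_{e_i}^2-p_{e_j}^2+p_0^2\quad(i\ne j).$$

The next lemma says that one square can test affinity. Its doubling step is inspired by the parametric shortest path constructions of Carstensen (1983) and Mulmuley and Shah (2001).

**Lemma 11.** *In time polynomial in $2^m$ and $\log\rho$, one can compute an integer linear form $A$ and a local polynomial $H$ such that $\Phi=A^2+H$ is zero if $p$ is affine and negative otherwise. Their coefficients have $2^{O(m)}\log\rho$ bits.*

*Proof.* We use induction on $m$ and maintain one more property. On affine $p$, the form $A$ equals an integer linear form $\hat A(D)$ in the slopes, and $\hat A$ is injective on integer vectors with all $|D_j|<\rho$. For $m=0$, take $A=H=0$.

For $m\ge1$, let $A_i,H_i,\Phi_i$ be the functions for $m-1$ applied to the half $g_m=i$. Let $\hat A_0$ be their common form in $D_1,\dots,D_{m-1}$. Let $C$ be the local version of $4D_m\hat A_0(D)$, and put
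$$E=2\delta_m(A_0+A_1)-C .$$
Then $E=0$ on affine $p$. Let $\Lambda\ge1$ bound the sum of the absolute coefficients of $A_0$. The corresponding sum for $\hat A_0$ is at most $(m-1)\Lambda$, so $|E|\le4m\Lambda\rho^2$ everywhere. Set $M=5m\Lambda\rho^2$ and
$$A=M(A_0+A_1)+\delta_m,\qquad H=2M^2(H_0+H_1)-MC-\delta_m^2 .$$
The polynomial $H$ is local, and expanding gives
$$\Phi=2M^2(\Phi_0+\Phi_1)-M^2(A_0-A_1)^2+ME .$$

If $p$ is affine, all three summands vanish. Otherwise, either one half is not affine, or both halves are affine with different slopes. In the first case $\Phi_0+\Phi_1\le-1$. In the second, $|A_0-A_1|\ge1$ by injectivity. In both cases $\Phi\le-M^2+M|E|<0$.

Finally, $\hat A=2M\hat A_0+D_m$ is injective because $M\ge\rho$. The new value of $\Lambda$ is at most $2M\Lambda+2$, which gives the bound on the coefficients. ∎

The *length* of a square program is the maximum of three quantities: the number of bits of a variable, the bit length of a coefficient, and the logarithm of the size of its graph.

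**Lemma 12.** *Let $m\ge2$. A square program with at most $b$ bits per variable can be transformed into one with the same optimum and at most $b'=\lceil b/m\rceil+\lceil\log m\rceil$ bits per variable. The pathwidth grows by at most 6, and the treewidth is at most the maximum of 5 and the old treewidth. The size of the graph and the length grow by factors $2^{O(m)}$. The running time is polynomial in $2^m$ and the input size.*

*Proof.* Normalize the program. Split the bits of each variable $z$ into $m$ groups of at most $\lceil b/m\rceil$ bits, so that $z=\sum_j2^{\kappa_j}D_j$ for new variables $D_j$. Substitute this expression in the squares containing $z$.

Add a gadget $p$ for $z$ with $\rho=2^{b'}$. Replace the terms of $q$ in $z$ by the local version of the even polynomial in $D$ that they define. Impose
$$A^2+H-\sum_j(\delta_j-D_j)^2=0 .$$
By Lemma 11, this says that $p$ is affine with slopes $D$. Every $D$ is possible, with $p_g=\sum_jg_jD_j<\rho$. Hence the optimum is unchanged.

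The vertices that replace $z$ form a path of variables $p_g$, the square $A$, and the variables $D_j$. Each $D_j$ is attached to its own edge of the path. These vertices have a path decomposition with bags of size at most four. Their only other neighbours are the at most two squares that contained $z$.

In the normal program, delete every variable and join its two squares if it has two. The result is a minor, so in a decomposition of it the squares of each $z$ share a bag. For treewidth, attach to this bag the decomposition of the gadget, with those squares added to all its bags. These bags have size at most six. For pathwidth, insert the gadget's bags after that bag, each united with it. This costs four, and normalization costs two. The size bounds follow from Lemma 11 and the choice of $W$. ∎

**Lemma 13.** *A square program with at most $b$ bits per variable can be transformed, in time polynomial in its size and $2^b$, into an IQP instance with the same optimum up to a known constant. This instance has hybrid bound at most 2, and its large components are stars. The pathwidth grows by at most 5, and the treewidth is at most the maximum of 3 and the old treewidth.*

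*Proof.* Normalize the program. Replace each variable $z$ by binary variables $s_1\ge s_2\ge\dots\ge s_{2^{b(z)}-1}$, using $z=\sum_is_i$ and $z^2=\sum_i(2i-1)s_i$. As in Lemma 12, we insert a decomposition for each $z$, now with bags of size at most two.

Replace each square $(\sum_i\alpha_is_i)^2$ by new unbounded variables $x$ and $y_i$, the constraints $y_i=\alpha_is_i$, and the terms $2x\sum_iy_i-x^2$. The maximum over $x$ restores the square. In the graph, this subdivides each edge at a square once, so the pathwidth has grown by at most $2+2+1$. The large-domain variables are the $x$ and $y_i$. They have coefficients at most 2 and induce stars. ∎

*Proof of Theorem 10.* Take a SUBSET SUM instance with numbers $a_1,\dots,a_N$ and target $a_0$, all of $O(N)$ bits. Use one-bit variables $s_i$ and variables $r_i$ with $O(N)$ bits, enough to hold every partial sum. With $r_0=0$, consider the square program with no squares and
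$$q=-\sum_{i=1}^N(r_i-r_{i-1}-a_is_i)^2-(r_N-a_0)^2 .$$
It has pathwidth at most 2, and its optimum is 0 exactly for positive instances.

For part 1, apply Lemma 12 with $m=2$. Each round turns $b$ into $\lceil b/2\rceil+1$, so $O(\log N)$ rounds reach $b\le3$. Size and length grow by a constant factor per round and therefore stay polynomial. The treewidth stays at most 5. Now apply Lemma 13.

For part 2, apply Lemma 12 exactly $c$ times with $m=\lceil N^{1/(c+1)}\rceil$. This leaves $O(m)$ bits per variable. Lemma 13 then gives an instance of size $2^{O(m)}$ and pathwidth at most $2+6c+5$, in time $2^{O(m)}$. An algorithm with the stated running time would solve SUBSET SUM in time $2^{o(m^{c+1})}=2^{o(N)}$. ∎

## The Classification

One graph-theoretic lemma shows that the preceding results cover all cases.

**Lemma 14.** *Let $m\ge2$. Suppose a connected graph $K$ has no path on $\lambda+1$ vertices and no subgraph $T_{\ell,m}$ with $\ell\le\lambda$. Then $K$ has vertex integrity at most $(\lambda m)^\lambda$.*

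*Proof.* A depth-first search tree of $K$ has at most $\lambda$ levels. Call a vertex *heavy* if it has at least $m$ children. Let $X$ consist of the heavy vertices and their ancestors. Every edge of $K$ joins an ancestor to a descendant. So each component of $K-X$ is spanned by a subtree without heavy vertices, and it has at most $m^\lambda$ vertices.

Suppose some $v\in X$ has $\lambda m$ children in $X$. The subtree of each such child contains a heavy vertex. Among these heavy vertices, $m$ are at the same tree distance $\ell$ from $v$, which gives a copy of $T_{\ell,m}$. Hence no such $v$ exists, and $|X|\le(\lambda m)^\lambda$. ∎

Let $\mathcal L$ be a nonempty class of connected graphs that is closed under connected subgraphs, with isomorphic graphs identified. Write $\mathrm{IQP}(\mathcal L,k)$ for IQP on instances with hybrid bound at most $k$ whose large components belong to $\mathcal L$. Define $\mathrm{ILP}(\mathcal L,k)$ likewise.

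**Theorem 15.** *For fixed $k\ge3$, the problem $\mathrm{IQP}(\mathcal L,k)$ behaves as follows.*

1. *If $\mathcal L$ is finite, it is polynomial for every fixed treewidth.*
2. *If $\mathcal L$ is infinite and has bounded vertex integrity, it is polynomial for every fixed treedepth and NP-hard on treewidth at most 5. On fixed pathwidth $\omega$ it is solvable in time $2^{O(\log^{\omega+3}|\mathbf I|)}$. Under ETH, it is not solvable in time $2^{o(\log^{c+1}|\mathbf I|)}$ for any integer $c\geq1$ with $6c+7\le\omega$.*
3. *If $\mathcal L$ has unbounded vertex integrity, it is NP-hard on trees of pathwidth at most 2. If for some $\ell$ the class contains every $T_{\ell,m}$, it is also NP-hard on treedepth at most $\ell+2$. Otherwise it is polynomial for every fixed treedepth.*

*Proof.* Part 1 is case 1 of Theorem 5. In part 2, $\mathcal L$ excludes some path. Being infinite, it then has unbounded degree and so contains all stars. Theorems 5 and 10 apply.

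In part 3, Lemma 14 shows that $\mathcal L$ contains all paths or, for some $\ell$, all $T_{\ell,m}$. Theorems 3 and 4 give the hardness claims. Finally, suppose that for each $\ell$ some $T_{\ell,m}$ is missing. Instances of fixed treedepth have no long paths, so by Lemma 14 their large components have bounded vertex integrity. Case 2 of Theorem 5 applies. ∎

## Linear Objectives

For ILP the intermediate setting disappears. We use the following known proximity bound.

**Proposition 16.** *There is a computable function $\Gamma$ with the following property. Let $A$ be an integer matrix with $n$ rows and columns in total, entries of absolute value at most $k$, and primal treedepth at most $\lambda$. Let $b$ be integral, and suppose $\max\{c^\top x:Ax\le b\}$ has an optimal integer solution. Then every optimal solution of the relaxation is within $\ell_\infty$-distance $n\,\Gamma(k,\lambda)$ of an optimal integer solution.*

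This combines the proximity theorem of Hemmecke, Köppe, and Weismantel (2014) with the Graver bound of Koutecký, Levin, and Onn (2018); see also Eisenbrand et al. (2019). Adding slack variables raises the treedepth by at most one.

**Theorem 17.** *Fix $k\ge3$. If $\mathcal L$ excludes some path, then $\mathrm{ILP}(\mathcal L,k)$ is polynomial for every fixed treewidth. Otherwise it is NP-hard on paths.*

*Proof.* The second claim is Theorem 3. For the first, take a depth-first search forest of the graph induced by $L$. It has a constant number $\lambda$ of levels. Fix the variables in $S$ as in an optimal solution. This leaves a system $Ax\le b$ on $L$ in which the support of every row lies on a root-to-leaf path. As in Lemma 6, the entries of $b$ come from a list of polynomial length that does not depend on the solution.

Let $x^*$ be an optimal vertex of the relaxation. The rows that are tight at $x^*$ have full column rank. Perform Gaussian elimination on them, level by level from the bottom. Each remaining row contains at most one variable $u$ of the current level. For each $u$, set aside one row containing it as its pivot. Cancel $u$ from the other rows by integer combinations of two rows, which leaves them supported on the ancestors of $u$. Full rank ensures that every variable receives a pivot.

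Each pivot is a combination of at most $2^\lambda$ original rows with bounded multipliers, and it involves only $u$ and its ancestors. By back substitution, $x_u^*$ is a combination of constantly many entries of $b$, with coefficients from a fixed finite set. We can thus list polynomially many candidates for $x^*_u$ without knowing the values on $S$.

By Proposition 16, some optimal solution gives each $u$ an integer value within polynomial distance of a candidate. All variables now have polynomially many possible values, and dynamic programming on the tree-decomposition finishes the proof. ∎

**Corollary 18.** *ILP parameterized by treedepth and the hybrid bound is in XP. It is W[1]-hard even if the hybrid bound is 1 and no two large-domain variables are adjacent.*

*Proof.* Membership follows from the algorithm of Theorem 17. For hardness, we search for a clique of size $\kappa$ in a graph on $[n]$, using variables $x_1,\dots,x_\kappa\in[n]$. For all $i<j$ and all pairs $(a,b)$ that are not edges, including $a=b$, add four binary variables with sum at least 1. They enforce $x_i<a$, $x_i>a$, $x_j<b$ and $x_j>b$, respectively, through constraints such as $x_i\le a-1+n(1-s)$. The solutions describe exactly the cliques. Every $x_i$ has coefficients $\pm1$, and the treedepth is at most $\kappa+4$. ∎

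Consequently, the exponents of our polynomial-time algorithms must depend on the width unless FPT = W[1].

## Concluding Notes

On bounded treewidth, hybrid ILP tolerates large components of bounded treedepth, while hybrid IQP tolerates only components of bounded size. On bounded treedepth or pathwidth, IQP tolerates bounded vertex integrity, in the second case at a quasi-polynomial cost. Two quantitative questions remain.

1. For stars on pathwidth $\omega$, the exponent of $\log|\mathbf I|$ lies between roughly $\omega/6$ and $\omega+3$ under ETH. What is its exact value?
2. What is the least treewidth at which stars make IQP NP-hard? Our proof gives five.
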